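# Diversifying Search Results without the Taxonomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agrawal, Gollapudi, Halverson, and Ieong diversify search results by consulting a taxonomy of intents. Many other methods consult only relevance and pairwise similarity. We determine the worst-case cost of withholding the taxonomy when similarity is measured by how often documents satisfy the same user. Users follow the model of Agrawal *et al*, and the quality values of each document sum to at most $r$ over the categories, where $1\le r\le k$ and $k$ is the number of results. The best approximation ratio attainable from exact pairwise statistics is then $\Theta((rk^2)^{-1/3})$. A randomized polynomial-time algorithm that knows $r$ attains it without reconstructing any category. For $r=1$, the best ratio remains $\Theta(k^{-2/3})$ with statistics of any fixed higher order. When computation is unrestricted, order $\Theta(\min\{(rk)^{1/3},k^{1/2}\})$ is necessary and sufficient for a constant ratio.

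**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** Result diversification, similarity, maximum coverage

## 1. INTRODUCTION

A user who types **Mercury** may want the planet, the metal, or the singer. A search engine can hedge in two ways. It can identify these intents and try to serve each of them, which is called *explicit* diversification. It can also look for relevant documents that are unlike one another, which is called *implicit* diversification.

Agrawal *et al* [1] made the case for the explicit approach. Given a taxonomy, their algorithm IA-SELECT finds $k$ documents that satisfy at least $1-1/e$ times as many users as the best $k$ documents. This leaves open whether the taxonomy is needed. If each document serves only a few intents, one might expect those intents to show up in the similarities between documents.

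We settle this question, up to constant factors, for similarities derived from user satisfaction. Users behave exactly as in [1], but the categories are hidden. The algorithm learns the probability that each document satisfies a random user, and the probability that each pair of documents both do. Define the *load* of an instance as the largest sum, over categories, of the quality values of one document. Load 1 is of particular interest. The implementation in [1] multiplies a relevance score by a classifier's category probabilities, which gives load at most 1 whenever those probabilities sum to at most one.

Table 1 gives the answer for load 1. Pairwise statistics improve on relevance alone by a factor of order $k^{1/3}$. The taxonomy is worth a further factor of order $k^{2/3}$. Statistics on triples, or on sets of any other fixed size, recover at most a constant factor of this gap.

**Table 1: Best worst-case ratio for load 1**

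| Information available | Ratio |
|---|---|
| Single documents | $\Theta(k^{-1})$ |
| Pairs | $\Theta(k^{-2/3})$ |
| Sets of size at most $t$, for fixed $t\ge2$ | $\Theta(k^{-2/3})$ |
| Sets of size $o(k^{1/3})$ | $o(1)$ |
| Sets of size at most $Ck^{1/3}$, for a large constant $C$ | $\Theta(1)$ |
| The taxonomy [1] | $\Theta(1)$ |

More generally, the pairwise ratio is $\Theta((rk^2)^{-1/3})$ for load $1\le r\le k$. The same formula holds when each document belongs to at most $r$ categories and $3\le r\le k$. These results are asymptotic, and we have not optimized the constants.

## 2. RELATED WORK

Carbonell and Goldstein [3] trade relevance against similarity to the documents already chosen. Wang and Zhu [11] use the covariance of relevance, and Chen, Zhang, and Zhou [4] greedily maximize a determinant. Our impossibility results cover all such methods when their inputs are computed from satisfaction statistics. They do not cover similarities that draw on other information, such as document text.

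Linial and Nisan [9] show that intersections of up to $t\le\sqrt k$ events determine the probability of a union of $k$ events within a factor $O(k/t^2)$. They also show that order $\sqrt k$ is necessary and sufficient for a constant factor. A recent preprint [13] carries this line of work to adaptive queries and to selecting a pool of models. We claim no novelty for the square-root threshold on unrestricted instances. Our results concern bounded load, where the exponents change. For pairs, the estimate of [9] yields only the ratio $\Omega(1/k)$, which relevance alone already achieves.

Downie, Gharesifard, and Smith [6] maximize a submodular function from its values on sets of size at most $t$. They prove a $t/k$ barrier for general submodular functions and give pairwise algorithms whose guarantees depend on curvature. We assume no bound on curvature. Halpern *et al* [7] and Lindeboom *et al* [8] choose committees from partial ballots. Their adaptive algorithms ask each sampled voter about more than $k$ candidates.

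Several of our tools are borrowed. Balkanski, Rubinstein, and Singer [2] hide a valuable group of sets among similar-looking groups. Matching moments through polynomial duality is standard in statistics; see Wu and Yang [12]. Srinivas *et al* [10] bound sums of posterior variances by a log-determinant. Cancelling each component of a mixture with one linear factor goes back to Prony's method, and Chen and Moitra [5] study the identification of mixtures of product distributions from moments.

## 3. IMPLICIT DIVERSIFICATION PROBLEM

We first fix the model and bound what pairwise statistics can achieve. We then give an algorithm that meets the bound. Proofs appear in the Appendix.

### 3.1 Preliminaries

Fix a query and omit it from the notation. An instance consists of a finite set $D$ of at least $\max\{k,2\}$ documents, a distribution $P(c)$ on finitely many categories, and quality values $V(d|c)\in[0,1]$. Let $C(d)=\{c:V(d|c)>0\}$. The *load* is $\max_d\sum_cV(d|c)$, which is at most $\max_d|C(d)|$.

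A random user draws a category $c$ from $P$. Given $c$, each document $d$ satisfies her independently with probability $V(d|c)$. Let $X_d\in\{0,1\}$ indicate this event. The objective of [1] is

$$P(S)=\Pr[X_d=1\text{ for some }d\in S]=\sum_cP(c)\Big(1-\prod_{d\in S}(1-V(d|c))\Big).$$

Write $\mathrm{OPT}=\max_{|S|=k}P(S)$.

### 3.2 Problem Formulation

The *statistics of order $t$* are the numbers $\mathbb E\prod_{d\in T}X_d$ for $1\le|T|\le t$. By inclusion–exclusion, knowing them is equivalent to knowing $P(T)$ for every page $T$ of at most $t$ results. We call $\mathbb EX_d$ the *relevance* of $d$.

> IMPLICIT$(k,r,t)$: Given $k$, $r$, and the exact order-$t$ statistics of an unknown instance of load at most $r$, choose $k$ documents $S$ to maximize $P(S)$.

Let $\rho_t(k,r)$ be the supremum of the ratios $\rho$ for which some randomized algorithm guarantees $\mathbb E\,P(S)\ge\rho\cdot\mathrm{OPT}$. Running time and the numbers of documents and categories are unrestricted. Throughout, $1\le r\le k$.

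The most relevant document alone has value at least $\mathrm{OPT}/k$, so $\rho_1\ge1/k$. If $|C(d)|=1$ for every $d$, pairs determine the whole objective. Two documents then share a category of positive probability exactly when $\mathbb EX_dX_e>0$, and that probability is $\mathbb EX_d\,\mathbb EX_e/\mathbb EX_dX_e$. Thus the taxonomy is dispensable in the case where [1] proves IA-SELECT optimal.

### 3.3 Limits of Pairwise Information

In constructions we give categories nonnegative weights, to be normalized at the end. A category is *private* if only one document belongs to it.

**LEMMA 1.** *Split $D$ into $G$ groups of $k$ documents. Suppose instances $I_1,\dots,I_G$ have the same total weight and the same order-$t$ statistics. Suppose that in $I_\gamma$ each document of group $\gamma$ has a private category contributing $\pi$ to its unnormalized relevance, and that all other categories have total weight at most $B$. Then no algorithm using order-$t$ statistics guarantees a ratio above $B/(k\pi)+1/G$ on these instances.*

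We call group $\gamma$ *special* and the others *ordinary*. Take $G=k$ and $B=\pi=1$, with all ordinary documents in one common category at quality 1. This gives $\rho_1\le2/k$.

Table 2 shows how to hide the special group from pairs, using $N^2$ groups.

**Table 2: A hard instance with three categories per document**

| Category | Weight | Quality if ordinary | Quality if special |
|---|---|---|---|
| $c_1$ | $2$ | $1/2$ | $1$ |
| $c_2$ | $2N^2$ | $1/(2N)$ | $0$ |
| One per ordinary group | $1$ | $1$ within that group | $0$ |
| One per special document | $N$ | $0$ | $1$ for that document |

Every document has relevance $N+2$. Every pair has statistic 2 within a group and 1 across groups. Lemma 1 bounds the ratio by $O(N/k+1/N^2)$, which is $O(k^{-2/3})$ for $N=\lceil k^{1/3}\rceil$. Letting groups share their categories gives the general bound.

**THEOREM 1.** *For integers $3\le r\le k$, no algorithm using order-2 statistics guarantees a ratio above $47(rk^2)^{-1/3}$, even if $|C(d)|\le r$ for every $d$.*

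### 3.4 A Hidden Potential

Let $p=\max_d\mathbb EX_d$, which we may assume positive. A tilde denotes division by $p$, so $\tilde P=P/p$ and $\tilde{\mathbb E}=\mathbb E/p$. The algorithm knows the positive semidefinite matrix

$$K_{de}=\tilde{\mathbb E}X_dX_e,$$

whose diagonal entries $\tilde{\mathbb E}X_d$ are at most 1. Conditional independence gives $K=FF^{\top}+\Delta$, where $F_{dc}=\tilde P(c)^{1/2}V(d|c)$ and $\Delta$ is diagonal and nonnegative. The algorithm knows neither $F$ nor $\Delta$.

For document weights $x\ge0$, define

$$H(x)=K\big(I+\operatorname{diag}(x)K\big)^{-1},\qquad
\Phi(x)=\ln\frac{\det(I+\operatorname{diag}(x)K)}{\det(I+\operatorname{diag}(x)\Delta)}.$$

The matrix $H(x)$ is the similarity that remains after ridge regression on the weighted documents. The potential $\Phi$ depends on $\Delta$, so the algorithm cannot evaluate it. The *off-diagonal* entries of $H$ nevertheless show how to increase it.

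**LEMMA 2.** *We have $0\preceq H(x)\preceq K$. For distinct documents $d,e$,*

$$\Phi(x+\mathbf 1_d+\mathbf 1_e)-\Phi(x)\ge\tfrac12|H(x)_{de}|.$$

Under bounded load, a large potential forces a sample from the weights to satisfy many users. For $x\ne0$, put $W=\sum_dx_d$ and $\mu=x/W$, and define

$$z_d=\min\{1,k\mu_d\},\qquad v_c=\sum_dz_dV(d|c),\qquad M=\sum_c\tilde P(c)\min\{1,v_c\}.$$

**LEMMA 3.** *If $S$ consists of $k$ independent draws from $\mu$, then $\mathbb E\,\tilde P(S)\ge M/3$. If the load is at most $r$, then*

$$\Phi(x)\le\sqrt{rWM}+WM/k.$$

### 3.5 A Greedy Algorithm for IMPLICIT$(k,r,2)$

The algorithm repeatedly adds weight to the pair with the largest remaining similarity in absolute value. It then forms three pages. The first is sampled from the weights. The second holds the documents whose relevance most exceeds what the regression predicts. The third is the classical ranking by relevance.

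**Algorithm 1** PAIR-SELECT

**Input** $k,r,K$

**Output** a set of $k$ documents

1. $A\leftarrow\lceil(rk^2)^{1/3}\rceil$; $x^0\leftarrow0$; $J\leftarrow0$
2. **repeat**
3. &emsp;choose $d\ne e$ maximizing $|H(x^J)_{de}|$, and call the maximum $\eta_J$
4. &emsp;$x^{J+1}\leftarrow x^J+\mathbf 1_d+\mathbf 1_e$; $J\leftarrow J+1$
5. **until** $\sum_{i<J}\eta_i\ge A$ or $J\ge A^2/r$
6. $y\leftarrow x^i$, where $i<J$ minimizes $\eta_i$
7. $b_d\leftarrow K_{dd}-\sum_ey_eH(y)_{ed}K_{ee}$ for every $d$
8. $S_1\leftarrow$ $k$ independent draws from $x^J/(2J)$, padded to $k$ distinct documents
9. $S_2\leftarrow$ the $k$ documents with largest $b_d$
10. $S_3\leftarrow$ the $k$ documents with largest $K_{dd}$
11. **return** one of $S_1,S_2,S_3$, uniformly at random

There are at most $A^2\le k^2$ rounds, each requiring one matrix inversion.

### 3.6 Analysis of PAIR-SELECT

**THEOREM 2.** *On every instance of load at most $r$, PAIR-SELECT runs in polynomial time and returns a set $S$ with*

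$$\mathbb E\,P(S)\ge\frac{\mathrm{OPT}}{600\,(rk^2)^{1/3}}.$$

Theorem 1, applied to $\lfloor r\rfloor$, matches this guarantee for $r\ge3$. Theorem 3 below, with $t=2$, matches it for $1\le r<3$.

**COROLLARY 1.** *For all $1\le r\le k$, $\rho_2(k,r)=\Theta((rk^2)^{-1/3})$, with absolute constants. For integers $3\le r\le k$, the same holds on instances with $|C(d)|\le r$ for every $d$.*

### 3.7 Illustration of the Algorithm

Take Table 2 with $N=2$ and $k\ge4$. The off-diagonal entries of $K$ are $0.5$ within groups and $0.25$ across groups, so the first round picks a pair within one group. The entries between the other documents of that group fall to $0.3$, while those within the other groups fall only to $0.45$. The second round therefore moves to a new group. The algorithm cannot tell which group is special, but spreading its weight gives that group a share of $S_1$.

## 4. HIGHER-ORDER STATISTICS

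Statistics on triples expose the special group in Table 2. A different construction withstands any fixed order.

### 4.1 Fixed Orders

The building block is a pair of category lists that differ in relevance and agree at orders $2,\dots,t$. We describe a list by a measure on $(0,1]$. An atom of mass $w$ at $s$ stands for a category of weight $w$ in which the documents concerned have quality $s$.

**LEMMA 4.** *Let $t\ge2$ and $0<v\le a\le1$. There are nonnegative measures* low *and* high *on $(0,a]$, each with at most $t+2$ atoms, with these properties:*

- *their moments of orders $2,\dots,t$ agree;*
- *the first moment of* high *exceeds that of* low *by 1;*
- *their masses are at most $2vt^4/a^2$ and $1/v+2vt^4/a^2$, respectively.*

For small $v$, the low list is light and the high list is heavy. We arrange the groups in a binary tree, so that only one high list is needed at each level.

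**THEOREM 3.** *For all $t\ge2$ and $1\le r\le k$, with an absolute constant,*

$$\rho_t(k,r)=O\left(\Big(\frac{t^3}{k\min\{r,t\}}\Big)^{2/3}\right).$$

*In particular, $\rho_t(k,1)=O(t^2k^{-2/3})$.*

### 4.2 The Order That Replaces the Taxonomy

Put $\tau=\min\{(rk)^{1/3},k^{1/2}\}$. The bound of Theorem 3 tends to zero when $t=o(\tau)$, and this threshold is tight.

**THEOREM 4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $\rho_t(k,r)\ge1-\varepsilon$ whenever $t\ge C_\varepsilon\tau$.*

The algorithm behind Theorem 4 is not claimed to be efficient.

**COROLLARY 2.** *For fixed $t\ge2$ and fixed $r\ge1$, $\rho_t(k,r)=\Theta(k^{-2/3})$. For all $1\le r\le k$, the least order that permits a given constant ratio in $(0,1)$ is $\Theta(\tau)$.*

## 5. CONCLUSIONS

In the model of [1] with bounded load, access to the taxonomy is worth a factor $\Theta(k^{2/3})$ in the worst case over satisfaction statistics of any fixed order $t\ge2$. A greedy algorithm that uses only pairs is optimal, up to a constant factor, among all methods based on such statistics.

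Two cases remain open. With at most two categories per document, Theorem 2 applies but our hard instances do not. For load 1 and $1\ll t\ll k^{1/3}$, we do not know whether the bound $t^2k^{-2/3}$ is attained. It would also be useful to analyze PAIR-SELECT with estimated statistics and to test it at realistic page sizes, where the constant in Theorem 2 is too large to be informative.

## APPENDIX

## A. PROOFS FOR SECTION 3

**PROOF OF LEMMA 1.** The output $S$ has the same distribution on all $G$ instances. Hence some $\gamma$ has $\mathbb E|S\cap\text{group }\gamma|\le k/G$. In $I_\gamma$, the expected unnormalized value of $S$ is at most $B+\pi k/G$. Group $\gamma$ itself has value at least $k\pi$. $\square$

**PROOF OF THEOREM 1.** Let $m=2^h-1$ be the largest number of this form with $m\le r-2$. Then $m\ge r/4$. Put $N=\lceil(k/m)^{1/3}\rceil$, so that $2\le N\le2(k/m)^{1/3}$.

Create $N^2$ blocks. Each block has $m$ groups of $k$ documents and $m$ categories of weight $\omega=4/(m+2)$. Index the groups and the categories of a block by the nonzero vectors of $\mathbb F_2^h$. One of the $G=mN^2$ groups is special. The qualities are as follows, and all others are zero.

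- A document of an ordinary group $g$ has quality 1 in those categories $u$ of its block with $g\cdot u=1$.
- A special document has quality $1/2$ in every category of its block.
- The categories $c_1,c_2$ are as in Table 2.
- Each special document has quality 1 in a private category of weight $\pi=N-1+\omega/2$.

Every document belongs to at most $m+2\le r$ categories.

A nonzero $g$ has $g\cdot u=1$ for $(m+1)/2$ vectors $u$, and two distinct nonzero vectors have $(m+1)/4$ such $u$ in common. The unnormalized statistics are therefore:

| Set of documents | No special document | With a special document |
|---|---|---|
| Singleton | $1+N+\omega(m+1)/2$ | $2+\omega m/2+\pi$ |
| Pair in one group | $1+\omega(m+1)/2$ | $2+\omega m/4$ |
| Other pair in one block | $1+\omega(m+1)/4$ | $1+\omega(m+1)/4$ |
| Pair across blocks | $1$ | $1$ |

The choices of $\omega$ and $\pi$ make the two columns equal. The total weight does not depend on which group is special.

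Lemma 1 applies with $B\le2+2N^2+4N^2\le7N^2$ and $\pi\ge N/2$. The ratio is at most

$$\frac{14N}{k}+\frac1{mN^2}\le29(mk^2)^{-1/3}\le47(rk^2)^{-1/3}.\qquad\square$$

**PROOF OF LEMMA 2.** Write $H=H(x)$, and let $H'=\Delta(I+\operatorname{diag}(x)\Delta)^{-1}$, a diagonal matrix. If $\Delta$ is positive definite, then

$$H=(K^{-1}+\operatorname{diag}(x))^{-1},\qquad H'=(\Delta^{-1}+\operatorname{diag}(x))^{-1}.$$

Since $K\succeq\Delta$ and inversion reverses the semidefinite order, $0\preceq H'\preceq H\preceq K$. The singular case follows by adding $\epsilon I$ to $K$ and $\Delta$ and letting $\epsilon\to0$.

The matrix determinant lemma and $0\le H'_{dd}\le H_{dd}\le1$ give

$$\Phi(x+\mathbf 1_d)-\Phi(x)=\ln\frac{1+H_{dd}}{1+H'_{dd}}\ge\tfrac12(H-H')_{dd}\ge0.$$

The matrix $H-H'$ is positive semidefinite, and its $(d,e)$ entry is $H_{de}$. So one of its diagonal entries at $d$ and $e$ is at least $|H_{de}|$. Increase that coordinate first, gaining at least $|H_{de}|/2$. By the same formula at the new point, increasing the other coordinate cannot decrease $\Phi$. $\square$

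**PROOF OF LEMMA 3.** Since the $X_d$ are binary, we may define

$$R=\min\Big\{1,k\sum_d\mu_dX_d\Big\}=\min\Big\{1,\sum_dz_dX_d\Big\}.$$

For a fixed user, the sample contains a satisfying document with probability $1-(1-\sum_d\mu_dX_d)^k\ge(1-1/e)R$. Also $R\ge1-\prod_d(1-z_dX_d)$, so

$$\mathbb E[R\mid c]\ge1-e^{-v_c}\ge(1-1/e)\min\{1,v_c\}.$$

The first claim follows because $(1-1/e)^2>1/3$. For later use, Jensen's inequality gives

$$\tilde{\mathbb E}R\le M.\tag{1}$$

For the second claim, let $x'_d=x_d/(1+x_d\Delta_{dd})\le x_d$. Sylvester's determinant identity and Hadamard's inequality give

$$\Phi(x)=\ln\det\big(I+F^{\top}\operatorname{diag}(x')F\big)\le\sum_c\ln\Big(1+W\tilde P(c)\sum_d\mu_dV(d|c)^2\Big).$$

Put $w_c=\sum_d\mu_dV(d|c)$. The load bound gives $\sum_cw_c\le r$. We claim that

$$\sum_d\mu_dV(d|c)^2\le\min\{1,v_c\}\,(w_c+1/k).$$

This is immediate if $v_c\ge1$. Suppose $v_c<1$. Documents with $z_d=1$ have $V(d|c)\le v_c$, so they contribute at most $v_cw_c$. The others have $\mu_d=z_d/k$, so they contribute at most $v_c/k$. This proves the claim.

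Let $m_c=\tilde P(c)\min\{1,v_c\}$, so that $\sum_cm_c=M$. Using $\ln(1+a+b)\le\sqrt a+b$ for $a,b\ge0$, and then Cauchy–Schwarz,

$$\Phi(x)\le\sum_c\sqrt{Wm_cw_c}+WM/k\le\sqrt{rWM}+WM/k.\qquad\square$$

**PROOF OF THEOREM 2.** Define $\mu$, $M$, and $R$ from the final weights $x^J$, whose total is $W=2J$. Let $\eta=\min_{i<J}\eta_i$ and

$$U=\max\{M,\tilde P(S_2),1\}.$$

Lemma 3 and $\tilde P(S_3)\ge1$ show that the output satisfies $\mathbb E\,\tilde P(S)\ge U/9$. We will prove $\mathrm{OPT}/p\le33AU$. This suffices, since $A\le2(rk^2)^{1/3}$ and $9\cdot33\cdot2<600$.

The parameters satisfy $A\le k\le A^2$ and $rk^2\le A^3$. By Lemma 2, each $\eta_i\le1$. The stopping rule therefore gives

$$\eta J\le A+1\le2A,\qquad J\le A^2\le Ak.\tag{2}$$

*Step 1: the remaining similarity is small.* We show that

$$\eta\le64rU/A.\tag{3}$$

Assume $\eta>0$. If $\sum_{i<J}\eta_i<A$, then $J\ge A^2/r$ and $\eta\le r/A$. Otherwise, $\Phi(0)=0$, Lemmas 2 and 3, and (2) give

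$$\frac A2\le\Phi(x^J)\le\sqrt{\frac{4ArM}{\eta}}+\frac{4AM}{\eta k}.$$

One of the two terms is at least $A/4$. Hence $\eta\le64rM/A$ or $\eta\le16M/k$, and either implies (3).

*Step 2: every page has a small residual.* Write $H=H(y)$ and $Y=\operatorname{diag}(y)$. For a set $T$ of $k$ documents, define the random variables

$$f_T=\sum_ey_e\Big(\sum_{d\in T}H_{ed}\Big)X_e,\qquad h_T=\sum_{d\in T}X_d-f_T.$$

By line 7 of the algorithm, $\tilde{\mathbb E}h_T=\sum_{d\in T}b_d$. The coefficient vector of $h_T$ is

$$g=(I-YH)\mathbf 1_T=(I+YK)^{-1}\mathbf 1_T.$$

The diagonal entries of $H$ are at most 1, and its other entries are at most $\eta$ in absolute value. By (3),

$$\tilde{\mathbb E}h_T^2=g^{\top}Kg\le g^{\top}(K+KYK)g=\mathbf 1_T^{\top}H\mathbf 1_T\le k^2\eta+k\le65A^2U.\tag{4}$$

*Step 3: the fitted part is small outside the well-served users.* Let $Z$ be the event $k\sum_d\mu_dX_d\ge1$. Inequality (1) reads

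$$\tilde{\mathbb E}\mathbf 1_Z+k\sum_d\mu_d\,\tilde{\mathbb E}[X_d\mathbf 1_{Z^c}]\le M.\tag{5}$$

Since $y\le x^J=2J\mu$, the coefficient of $X_e$ in $f_T$ is at most $2J\mu_e(k\eta+1)$ in absolute value. By (2) and (5),

$$\tilde{\mathbb E}\big[|f_T|\mathbf 1_{Z^c}\big]\le2J(k\eta+1)M/k\le6AU.\tag{6}$$

*Step 4: comparison with the optimum.* Let $O$ be an optimal page. By the union bound, Cauchy–Schwarz, and (4)–(6),

$$\begin{aligned}
\tilde P(O)&\le\tilde{\mathbb E}\mathbf 1_Z+\tilde{\mathbb E}\big[(h_O+f_O)\mathbf 1_{Z^c}\big]\\
&\le U+\tilde{\mathbb E}h_O+\big|\tilde{\mathbb E}[h_O\mathbf 1_Z]\big|+6AU\\
&\le\tilde{\mathbb E}h_O+(7+\sqrt{65})AU.
\end{aligned}$$

The choice of $S_2$ gives $\tilde{\mathbb E}h_O\le\tilde{\mathbb E}h_{S_2}$.

Let $Z'$ be the event that $Z$ occurs or some document of $S_2$ satisfies the user. Then $\tilde{\mathbb E}\mathbf 1_{Z'}\le2U$. Outside $Z'$ we have $h_{S_2}=-f_{S_2}$. Applying Cauchy–Schwarz and (4) on $Z'$, and (6) outside it, gives

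$$\tilde{\mathbb E}h_{S_2}\le(\sqrt{130}+6)AU.$$

Altogether, $\tilde P(O)\le(13+\sqrt{65}+\sqrt{130})AU\le33AU$. $\square$

## B. PROOFS FOR SECTION 4

**PROOF OF LEMMA 4.** Consider the $t$-dimensional space of polynomials $f$ of degree at most $t$ with $f(0)=0$, under the maximum norm on $[0,a]$. Define

$$\Lambda(f)=f(v)/v-f'(0).$$

Markov's inequality states that $\|f'\|\le(2t^2/a)\|f\|$ for every polynomial of degree at most $t$. Applying it twice, together with Taylor's theorem,

$$|\Lambda(f)|\le\frac v2\|f''\|\le\frac{2vt^4}{a^2}\|f\|.$$

The dual unit ball is the convex hull of the functionals $f\mapsto\pm f(s)$ for $s\in[0,a]$. By Carathéodory's theorem, $\Lambda$ is integration against a signed measure $\lambda^+-\lambda^-$ with at most $t+1$ atoms and total variation at most $2vt^4/a^2$. Any atom at zero can be dropped.

This signed measure has first moment 0, and $i$-th moment $v^{i-1}$ for $2\le i\le t$. Take *low* to be $\lambda^+$. Take *high* to be $\lambda^-$ plus an atom of mass $1/v$ at $v$. $\square$

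**PROOF OF THEOREM 3.** Put $r'=\min\{r,t\}$ and $Q=t^3/r'$. The claim is trivial if $k\le Q$. Otherwise choose $G=2^L$ with $(k/Q)^{2/3}\le G<2(k/Q)^{2/3}$.

Place $G$ groups of $k$ documents at the leaves of a complete binary tree. At height $j\in\{0,\dots,L-1\}$ there are $n_j=G/2^j$ nodes. For this height, apply Lemma 4 with

$$a_j=\frac{r'}{2(t+2)(j+1)(j+2)},\qquad v_j=\frac{a_j}{t^2\sqrt{n_j}}.$$

Each node at height $j$ receives its own copy of the low or the high list. Exactly the documents below the node belong to those categories.

In instance $I_\gamma$, a node is high if its sibling lies on the path from the root to leaf $\gamma$. All other non-root nodes are low. In addition, each document of group $\gamma$ has quality $1/2$ in a private category of weight 2. The load is at most

$$\tfrac12+\sum_j(t+2)a_j\le\tfrac12+\tfrac{r'}2\le r.$$

Compare $I_\gamma$ with the weighted instance that has only low nodes and none of the added private categories. By Lemma 4, the unnormalized statistics of sets of size $2,\dots,t$ are unchanged. Every relevance rises by exactly 1. Indeed, a document outside group $\gamma$ lies below exactly one high node, while a document in group $\gamma$ lies below none and has its private category.

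There is one high node at each height, so the total weight is also independent of $\gamma$. Thus all the $I_\gamma$ have the same order-$t$ statistics.

The tree categories have total weight at most

$$\sum_j\Big(n_j\frac{2v_jt^4}{a_j^2}+\frac1{v_j}\Big)=\sum_j\frac{3t^2\sqrt{n_j}}{a_j}=O(Q\sqrt G),$$

because $\sum_j(j+1)(j+2)2^{-j/2}$ converges. Lemma 1, with $\pi=1$, bounds the ratio by $O(Q\sqrt G/k+1/G)=O((Q/k)^{2/3})$. $\square$

**PROOF OF THEOREM 4.** Assume $\varepsilon<1$ and put $\delta=\varepsilon/24$. Let $I,I'$ be instances of load at most $r$ with the same order-$t$ statistics. We show that every set $O$ of $k$ documents satisfies

$$P_{I'}(O)\ge(1-12\delta)P_I(O).\tag{7}$$

An algorithm can then choose any consistent instance of load at most $r$ and return its optimum. Applying (7) in both directions gives the ratio $(1-12\delta)^2\ge1-\varepsilon$.

If $k$ is bounded in terms of $\delta$, a large $C_\varepsilon$ makes $t\ge k$, and inclusion–exclusion gives (7). So assume that $k$, and hence $\tau\ge k^{1/3}$, is sufficiently large in terms of $\delta$.

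*Step 1: reserve documents for the heavy categories.* Consider the categories of both instances together. Write $\sigma_c(T)=\sum_{d\in T}V(d|c)$ and $\sigma_c=\sigma_c(O)$. Then $\sum_c\sigma_c\le2rk$.

Call $c$ *heavy* if $\sigma_c>\tau^2$, and *light* otherwise. There are at most $2\tau$ heavy categories. This follows from the sum if $\tau^3=rk$, and there are none if $\tau^2=k$.

Split $O$ at random into disjoint sets $B_c$, one for each heavy $c$, and a remainder $O_1$. Documents are placed independently, entering each $B_c$ with probability $\delta/(2\tau)$. Put $\lambda=\delta\tau/2$. With positive probability, all of the following hold:

1. $\sigma_c(B_c)\ge3\lambda/4$ for every heavy $c$.
2. $\sigma_{c'}(B_c)\le3\lambda/2$ for every heavy $c$ and light $c'$.
3. $\sigma_c(O_1)\ge\sigma_c/2$ whenever $\sigma_c\ge\sqrt\tau$.
4. $P_I(O_1)\ge(1-2\delta)P_I(O)$.

To see this, note that only categories with $\sigma_c\ge1$ can violate the first three conditions, and there are at most $2rk\le2\tau^6$ of them. By Chernoff bounds, each violation has probability $\exp(-\Omega(\min\{\delta\tau,\sqrt\tau\}))$. So the first three conditions hold with probability tending to 1.

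Each document stays in $O_1$ with probability at least $1-\delta$, so $\mathbb E\,P_I(O_1)\ge(1-\delta)P_I(O)$. Since $P_I(O_1)\le P_I(O)$, the fourth condition holds with probability at least $1/2$. Fix a split satisfying all four.

*Step 2: cancel the heavy categories.* Define

$$\Gamma=\prod_{c\text{ heavy}}\Big(1-\frac{\sum_{d\in B_c}X_d}{\sigma_c(B_c)}\Big),\qquad\Gamma_c=\mathbb E[\Gamma\mid c].$$

The factors use disjoint sets of documents, so they are independent given the category. Hence $\Gamma_c=0$ for heavy $c$. For light $c$, conditions 1 and 2 put the conditional mean of each factor in $[-1,1]$. Therefore

$$|\Gamma_c|\le1,\qquad0\le1-\Gamma_c\le\frac{4\sigma_c}{3\lambda}.\tag{8}$$

*Step 3: approximate coverage in the light categories.* We use a Chebyshev polynomial, as in [9]. Put $L=\lceil11\tau^2\rceil$ and $\nu=\lceil\frac12\sqrt L\ln(2/\delta)\rceil$, and let

$$q(j)=T_\nu\Big(\frac{L+1-2j}{L-1}\Big)\Big/\,T_\nu\Big(\frac{L+1}{L-1}\Big).$$

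The denominator is at least $\frac12e^{2\nu/\sqrt L}\ge1/\delta$. Thus $q(0)=1$ and $|q(j)|\le\delta$ for $1\le j\le L$. For $j>L$ and large $\tau$, the bound $|T_\nu(s)|\le(2|s|)^\nu$ for $|s|\ge1$ gives $|q(j)|\le(6j/L)^\nu\le2^j$.

Let $N=\sum_{d\in O_1}X_d$. Put

$$q_c=\mathbb E[q(N)\mid c],\qquad u_c=\Pr[N=0\mid c],\qquad s_c=\min\{1,\sigma_c\}.$$

Conditional independence gives $\Pr[N\ge j\mid c]\le\sigma_c^j/j!$. For light $c$, the values $N>L$ therefore contribute to $q_c$ at most

$$\sum_{j>L}\Big(\frac{2e\sigma_c}{j}\Big)^j\le\sum_{j>L}\Big(\frac{\sigma_c}{2\tau^2}\Big)^j\le\delta s_c$$

in absolute value. The values $1\le N\le L$ contribute at most $\delta\Pr[N\ge1\mid c]\le\delta s_c$. Hence

$$|q_c-u_c|\le2\delta s_c\quad\text{for light }c.\tag{9}$$

*Step 4: combine the two polynomials.* Let $\Psi=\Gamma\cdot q(N)$. Since $O_1$ is disjoint from every $B_c$, we have $\mathbb E[\Psi\mid c]=\Gamma_cq_c$. We claim that

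$$|\Gamma_cq_c-u_c|\le3\delta s_c\quad\text{for every }c.$$

For heavy $c$, the left side is $u_c\le e^{-\sigma_c/2}\le\delta$, by condition 3. For light $c$, (8) and (9) bound it by $2\delta s_c+(1-\Gamma_c)u_c$, and the last term is at most $\delta s_c$ for large $\tau$:

- If $\sigma_c<\sqrt\tau$, then (8) bounds it by $4\sqrt\tau\,s_c/(3\lambda)$.
- Otherwise $s_c=1$, and condition 3 bounds it by $2e^{-\sqrt\tau/2}$.

A user of category $c$ is satisfied by $O$ with probability at least $(1-1/e)s_c$. Averaging the claim over categories gives, in each of the two instances,

$$\big|\mathbb E(1-\Psi)-P(O_1)\big|\le5\delta P(O).$$

The degree of $\Psi$ is at most $2\tau+\nu\le C_\varepsilon\tau\le t$, so $\mathbb E\Psi$ is the same in $I$ and $I'$. Using condition 4,

$$(1-7\delta)P_I(O)\le\mathbb E(1-\Psi)\le(1+5\delta)P_{I'}(O).$$

This implies (7). $\square$
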